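\documentclass[12pt]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{prop}{Proposition}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\E}{\mathbb{E}}
\let\eps=\varepsilon

\begin{document}

\title{When Do Random Axioms Fail?\\
A Short Proof of Shen's Conservation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Chaitin's form of the incompleteness theorem~\cite{chaitin} suggests a cheap
source of new axioms. A long string obtained by coin tossing is very likely to
be almost incompressible, yet Peano arithmetic ($\PA$) cannot prove this about
any particular long string. Shen~\cite{shen} considered proofs that may adopt
such random axioms within a total risk~$\eps$. He showed that a sentence which
is fixed in advance and obtained with probability greater than $\eps$ is
already a theorem of $\PA$. This note gives a simpler proof of that result
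(Proposition~\ref{conservation} below): we take a model where the sentence is
false and apply the union bound there.

\section{Proof strategies}

We first recall the setting. Binary strings are identified with natural numbers
and with their numerals. For a formula $R(x)$ with one free variable, an integer
$N$ and a rational $\delta>0$, consider the arithmetical sentence
\[
\text{\emph{at most $\delta 2^N$ strings $x$ of length $N$ violate $R(x)$}.}
\tag{$*$}
\]
It says that there do not exist $\lfloor\delta 2^N\rfloor+1$ distinct strings
of length $N$ satisfying $\lnot R$. (The usual ways of formalizing this are
equivalent in $\PA$.) A \emph{run} writes down sentences one after another,
using steps of two kinds.
\begin{itemize}
\item An \emph{ordinary step} writes any sentence that follows in $\PA$ from
those already written. It costs nothing.
\item A \emph{random step} takes an already written sentence of the form $(*)$,
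its \emph{premise}, obtains a string $r$ from $N$ fresh tosses of a fair coin,
and writes the \emph{conclusion} $R(r)$. It costs $\delta$.
\end{itemize}
For example, $R(x)$ may say that the Kolmogorov complexity of $x$ is at least
$N-c$, with $\delta=2^{-c}$.

A \emph{proof strategy} is a rule, not necessarily computable, that looks at the
run so far and either specifies the next step or stops. So $R$, $N$ and $\delta$
may depend on earlier coin tosses, and premises may be derived from earlier
random axioms. Infinite runs are allowed. The strategy has \emph{capital} $\eps$
if the total cost of every run is at most~$\eps$.

The known proofs of conservation, in~\cite[Proposition~2]{shen} and
\cite[Theorem~3]{brstv}, work on the tree of all runs. They mark the vertices
where the target sentence is derivable, and show by a disjunction argument that
a vertex with many marked children is itself marked. A backward induction then
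compares the conditional probability of success at each vertex with the capital
left there. Soundness (false sentences are unlikely to appear) is obtained by
another induction. We need neither the marking nor these inductions, since one
estimate gives both results.

\section{Soundness in every model}

\begin{prop}[soundness in every model]\label{soundness}
Let $M$ be a model of $\PA$. A proof strategy with capital $\eps$ writes some
sentence that is false in $M$ with probability at most $\eps$.
\end{prop}

Say that a step \emph{fails} if it is a random step whose premise is true in $M$
and whose conclusion is false in $M$. Ordinary steps preserve truth in $M$, so
the first false sentence of a run, if there is one, comes from a step that
fails.

Let the random variable $\delta_i$ be the cost of step $i$ (zero if the run has
already stopped). Whatever the earlier steps were, they determine $\delta_i$,
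and \emph{given them, step $i$ fails with probability at most $\delta_i$}.
Indeed, only a random step with a true premise can fail. The strings $r$ that
make its conclusion false are, in $M$ as well, distinct strings of length $N$
violating $R$, so by the premise there are at most $\delta_i2^N$ of them.
Averaging over the earlier steps and summing over $i$, we get
\[
\Pr[\text{some step fails}]
\;\le\;\sum_i\Pr[\text{step $i$ fails}]
\;\le\;\sum_i\E\,\delta_i
\;=\;\E\sum_i\delta_i
\;\le\;\eps .
\]
(End of proof.)

\section{Conservation}

The standard model gives the soundness result of~\cite[Proposition~1]{shen}.
A different choice of $M$ gives the main theorem.

\begin{prop}[conservation]\label{conservation}
Let $F$ be an arithmetical sentence. If some proof strategy with capital $\eps$
writes $F$ with probability greater than $\eps$, then $\PA$ proves $F$.
\end{prop}

If $\PA$ does not prove $F$, then by G\"odel's completeness
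theorem~\cite{goedel} it has a model $M$ in which $F$ is false. By
Proposition~\ref{soundness}, the strategy writes $F$ with probability at
most~$\eps$. (End of proof.)

\medskip
\textbf{Remark}. The last inequality in the proof of
Proposition~\ref{soundness} is the only place where the capital is used. So both
propositions hold if we merely require the \emph{expected} total cost to be at
most $\eps$. They also hold in the version of~\cite{brstv}, where $r$ is drawn
uniformly from a nonempty finite set $A$ whose elements and cardinality are
provably known in $\PA$: replace strings of length $N$ by elements of $A$, and
$2^N$ by $\#A$.

\section{Do we need a model?}

The completeness theorem is only a convenience here, and the following
elementary construction (Lindenbaum's) can replace it. Suppose that $F$ is
unprovable, so that $\PA+\lnot F$ is consistent. Go through the sentences that
the strategy can write; there are finitely many if the tree of runs is finite,
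and countably many in any case. Add each of them or its negation to the theory,
keeping it consistent, and let $T$ be the result. Now read ``true in $M$'' as
``provable in $T$'' and ``false in $M$'' as ``refutable in $T$''. Then $F$ is
false, and each sentence of a run is either true or false, but not both.
Ordinary steps preserve truth. Being consistent, $T$ cannot prove $(*)$ and also
refute $R(r)$ for more than $\delta2^N$ strings $r$ of length $N$. Our argument
used nothing else about $M$.

\section{Acknowledgements}

Proof strategies and Proposition~\ref{conservation} are due to
Shen~\cite{shen}; a more detailed treatment was given by Bienvenu,
Romashchenko, Shen, Taveneaux and Vermeeren~\cite{brstv}. Only the proof is
offered as new. Both papers mention the union bound as the intuition behind
soundness, but set it aside because the bad events depend on the branch. The
present argument makes their intuition rigorous, by indexing the events by step
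number and averaging the costs, and observes that it works in every model. Our
count of false conclusions is the semantic counterpart of their disjunction
argument.

The ingredients are familiar. Proving a conservation result by passing to a
countermodel is a standard method in logic. Its propositional analogue, fixing a
satisfying assignment, shows the soundness of random
resolution~\cite{bkt,pt,papamakarios}. The union bound with an error budget is
known in sequential testing as $\alpha$-spending (see~\cite{fs}) and is used in
program logics~\cite{barthe}, also with budgets counted in
expectation~\cite{aguirre}.

\end{document}
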